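# Distributed Multiagent Learning with a Common Minimizer: Blind Broadcast Is Minimax Optimal on Every Network in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study agents that receive time-varying convex Lipschitz costs with known minimum values and a common minimizer. The network is arbitrary: it may be directed and time varying, and it may lose or delay any message. We analyze a blind method, in which anonymous agents with no knowledge of the network broadcast one vector and a counter, and adopt the vector with the largest counter. In sufficiently high dimension, this method is minimax optimal separately on every network, even among algorithms that know the network in advance and send unlimited messages. The optimality is exact for three criteria. The first is any continuous nondecreasing function of the local losses. The second is the number of iterations in which the network-wide problem is not solved to a given tolerance; here exactness uses time stamps, and without them at most a factor of two is lost. The third, for convex feasibility with separation oracles and a known inscribed radius, is the first moment at which an agent can be guaranteed to hold a solution. A second blind method, whose messages grow arbitrarily slowly, converges in norm with no interior point condition whenever all information can eventually reach every agent. This connectivity condition is also necessary.

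**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization—*Convex programming*

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized convex optimization, broadcast, minimax optimality, convex feasibility, source localization

## 1. INTRODUCTION

In distributed adaptive filtering, source localization and related tasks, each measurement defines a convex cost that is minimized by the unknown parameter. The agents therefore seek a common minimizer of many functions, which arrive at different places and times. Cavalcante, Rogers, Jennings and Yamada [1] treat this problem by combining the adaptive projected subgradient method [2] with broadcast gossip. Their aim is a method that needs no routing, no synchronization and no list of neighbors. Their guarantees are asymptotic and require random mixing matrices that are nonexpansive in mean square. Convergence of the estimates also requires an interior-type condition, which fails when the solution is unique.

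Other methods based on averaging also restrict the network. They use doubly stochastic weights [3], known out-degrees [4], agent indices and messages that grow with the network [5], or uniform connectivity over time [6]. Cutting-plane consensus [7] needs little connectivity, but it treats static problems, and its messages contain as many half-spaces as there are variables. For general costs, known optimal rates refer to the worst network with a given spectral gap [8]. Known regret bounds depend on summaries such as the delays [9] or the independence number [10]. These results do not say what is achievable on one given network, or how much is lost by not knowing that network.

We answer both questions for convex Lipschitz costs with known minimum values and a common minimizer. Our contributions are the following:

- We characterize the local losses that an adversary can force on any given network in high dimension. They form a ball in a norm defined by the causal order, and a blind method never leaves this ball (Theorem 1). The result extends to costs with an approximate common minimizer.
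- We find the exact minimax number of iterations in which some estimate exceeds a tolerance on some agent's cost, again in high dimension. The blind method attains it with time stamps. In each finite dimension, a variant with longer messages is optimal within an absolute constant for small tolerances (Theorem 2).
- We give a blind method, with slowly growing messages, whose estimates converge in norm under the weakest possible connectivity and with no interior condition (Theorem 3).
- For feasibility with separation oracles and a known inscribed radius, we show that the blind method reaches exact agreement on a solution. In high dimension, no algorithm can guarantee a solution to any agent earlier (Theorem 4).

Several ingredients are known. Adopting the state with the best certificate is the principle of the longest-chain rule [11] and of the asynchronous boosting framework of Alafate and Freund [12], which is the closest algorithmic precedent. The single-agent estimates behind our upper bounds are those of the perceptron [13] and of gradient descent for the square loss [14]. Our second method uses Haugazeau's half-spaces [15]; keeping all past half-spaces is known to give strong convergence [16]. The lower bounds build on arguments for delayed feedback [17], dependency graphs [18] and chain constructions [19]. The new point is that these upper and lower bounds can be made to meet on every network, with an algorithm that does not depend on the network.

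Sect. 2 fixes the model. Sect. 3 presents the methods and the results for time-varying costs. Sect. 4 treats feasibility and acoustic source localization.

## 2. PRELIMINARIES

We work in $\mathcal H=\mathbb R^M$, or in $\ell^2$ when $M=\infty$. There are $N$ agents and iterations $i=0,1,\dots$. An *event* is a pair $e=(k,i)$. At event $e$, agent $k$ holds an estimate $h_e=h_k[i]$. It then receives a convex 1-Lipschitz function $\Theta_e=\Theta_k[i]:\mathcal H\to[0,\infty)$, incurs the *local loss* $\ell_e=\Theta_e(h_e)$, and broadcasts a message. An idle agent receives the zero function.

ASSUMPTION 1. *There is a point $z$ with $\|z\|\le R$ such that $\Theta_e(z)=0$ for every event $e$.*

For Lipschitz costs, this is the common-minimizer assumption of [1, Theorem 1(b)], after subtracting the known minimum values and rescaling.

DEFINITION 1. *A **network** specifies, for each message, which agents receive it and when. A message sent in iteration $t$ may be delivered at the end of any iteration $i\ge t$, or never. The **causal order** $\prec$ [20] is the transitive relation generated by $(k,i)\prec(k,i+1)$, and by $(j,t)\prec(k,i+1)$ whenever the message of $(j,t)$ is delivered to $k$ at the end of iteration $i$.*

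An agent that stays silent is modeled by a message that nobody receives. Our upper bounds concern *blind* algorithms, which use no identifiers and no information about $N$ or the network. Our lower bounds in Sect. 3 concern *unrestricted* algorithms. For these, $h_e$ may be any measurable function of the entire network, of shared random bits, and of the complete functions $\Theta_f$ with $f\prec e$.

Two quantities will describe a network. A *chain* is a set of events that is totally ordered by $\prec$.

DEFINITION 2. *The **chain norm** of a family $\lambda=(\lambda_e)$ is*
$$\|\lambda\|_\prec=\sup_{\text{chains }C}\Big(\sum_{e\in C}\lambda_e^2\Big)^{1/2}.$$
*The **flooding interval** of an event $(j,t)$ is*
$$I(j,t)=\{i\ge t:\ (j,t)\not\prec(k,i)\text{ for some agent }k\}.$$
*We write $U_T(L)$ for the largest number of iterations in $\{0,\dots,T-1\}$ that can be covered by $L$ flooding intervals.*

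The set $I(j,t)$ is an interval starting at $t$, and it may be infinite. The function $U_T$ is nondecreasing and subadditive. On a finite set of events, squaring the coordinates of the unit ball of $\|\cdot\|_\prec$ gives the chain polytope of [21].

The next lemma says that an unseen random vector cannot be guessed.

LEMMA 1. *Let $u\ne0$ have finitely many coordinates, with fixed absolute values and independent uniform signs. Suppose that $u_c^2\le\|u\|^2/B$ for every coordinate $c$. If $x$ is independent of $u$ and $0<\delta<1$, then*
$$E\|x-u\|\ge\|u\|,\qquad \mathcal P\big(\|x-u\|^2<(1-\delta)\|u\|^2\big)\le\frac1{\delta B}.$$

PROOF. Condition on $x$. The first claim follows from symmetry and $\|x-u\|+\|x+u\|\ge2\|u\|$. The second is trivial if $x=0$. Otherwise put $\hat x=x/\|x\|$. Then $\|x-u\|^2\ge\|u\|^2-\langle\hat x,u\rangle^2$, and $E\langle\hat x,u\rangle^2=\sum_c\hat x_c^2u_c^2\le\|u\|^2/B$. Apply Markov's inequality. □

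## 3. THE LEARNING ALGORITHMS

We first show why averaging must be replaced.

EXAMPLE 1. *(Failure of fixed mixing)* In [1, Algorithm 1] with unit step size, the active agent projects its estimate onto its set. Each neighbor then moves a fraction $1-\gamma$ of the way to the result. Take the path 1–2–3, the sets $\mathbb R$, $\mathbb R$, $[1,\infty)$, and initial estimates $0$.

Replace the random activations of [1] by the following order. In round $m=1,2,\dots$, activate agent 3. Then activate agent 1, at least once, until $|h_2-h_1|\le2^{-m-2}$. Then activate agent 2. The estimate $h_1$ never exceeds $1/4$, so $h_2\le1/2$ whenever agent 2 broadcasts. Agent 3 therefore incurs a loss of at least $(1-\gamma)/2$ in every round, although every link is used infinitely often.

In our first method, each estimate carries a counter that records the work already put into it.

ALGORITHM 1. *(Ranked broadcast subgradient method)* The parameters are a tolerance $\epsilon\ge0$ and a step size $\mu\in(0,1]$. Each agent holds a *state* $(s,h)$, initially $(0,0)$. States are ranked by $s$, with ties broken by the lexicographic order of $h$. In iteration $i$, agent $k$ does the following.

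1. It computes $\ell=\Theta_k[i](h)$.
2. If $\ell>\epsilon$, it *updates* its state. It replaces $h$ by $h-\mu\ell g$, where $g\in\partial\Theta_k[i](h)$. It increases $s$ by $\ell^2$ if $\epsilon=0$, and by $1$ if $\epsilon>0$.
3. It broadcasts its state, and keeps the highest-ranked of its own state and those it receives.

In the version *with time stamps*, a state also records the iteration of its last update. Ties in $s$ are then broken first in favor of the earlier stamp.

Two properties follow directly from the rules.

- **Lineage.** Every state results from applying the updates of step 2 one after another along some chain of events, starting from $(0,0)$.
- **Dominance.** If $f\prec e$, then the state held at $e$ ranks at least as high as the state broadcast at $f$.

Since $\|g\|\le1$ and $\langle g,h-z\rangle\ge\ell_e-\Theta_e(z)$, an update at $e$ satisfies, for every $z$,
$$\|h-\mu\ell_eg-z\|^2\le\|h-z\|^2-\mu(2-\mu)\ell_e^2+2\mu\ell_e\Theta_e(z).\tag{1}$$

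### 3.1 Local losses

For $R>0$ and $\nu\ge0$, let $\mathcal F(R,\nu)$ be the class of cost sequences for which some $z$ satisfies $\|z\|\le R$ and $\|(\Theta_e(z))_e\|_\prec\le\nu$. Assumption 1 is the case $\nu=0$.

THEOREM 1. *(Exact region of local losses) Fix any network.*

*(a) (Guarantee): On $\mathcal F(R,\nu)$, Algorithm 1 with $\epsilon=0$ and $\mu=R/(R+\nu)$ satisfies $\|\ell\|_\prec\le R+\nu$.*

*(b) (Converse): Let $\lambda\ge0$ be supported on $n$ events, with $\|\lambda\|_\prec\le R+\nu$. If $M\ge n$, there is a random cost sequence in $\mathcal F(R,\nu)$ on which every unrestricted algorithm has $E\ell_e\ge\lambda_e$ for all $e$. If $0<\delta<1$ and $M\ge n\lceil n/\delta^2\rceil$, the sequence can be chosen so that, with probability at least $1-\delta$, we also have $\ell_e^2\ge(1-\delta)\lambda_e^2$ for all $e$.*

*(c) (Minimax value): Let $M=\infty$, and let $\Phi$ be a continuous, coordinatewise nondecreasing function of finitely many local losses. Then*
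$$\inf_{\text{unrestricted}}\ \sup_{\mathcal F(R,\nu)}E\,\Phi(\ell)=\max\{\Phi(\lambda):\lambda\ge0,\ \|\lambda\|_\prec\le R+\nu\},$$
*and the algorithm in (a) attains this value.*

PROOF. (a) Let $(s,h)$ be any state. Sum (1) over its lineage and apply the Cauchy–Schwarz inequality. This gives
$$0\le R^2-\mu(2-\mu)s+2\mu\nu\sqrt s.$$
The right side is a concave quadratic in $\sqrt s$ whose positive root is $R+\nu$. Hence every counter is at most $(R+\nu)^2$.

Now let $e_1\prec\dots\prec e_m$ be any chain, which need not be a lineage. The counter increases by $\ell_{e_j}^2$ at $e_j$. By dominance, the counter held at $e_{j+1}$ is at least the one broadcast at $e_j$. Thus $\sum_j\ell_{e_j}^2\le(R+\nu)^2$.

(b) For $e$ in the support of $\lambda$, let $b_e$ be the largest value of $\sum_{f\in C}\lambda_f^2$ over chains $C$ ending at $e$. Define
$$J_e=(b_e-\lambda_e^2,\ b_e]\subset\big(0,(R+\nu)^2\big].$$
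If $f\prec e$, then $b_f\le b_e-\lambda_e^2$, so $J_f$ and $J_e$ are disjoint.

Every left endpoint is zero or is the right endpoint of another interval. The endpoints therefore cut $(0,\max_e b_e]$ into at most $n$ pieces. Assign $B$ separate coordinates to each piece. On the coordinates of a piece of length $a$, let $u$ have independent entries $\pm\sqrt{a/B}$ with uniform signs. Let $\Pi_e$ be the projection onto the coordinates of the pieces in $J_e$. Then $\|u\|\le R+\nu$ and $\|\Pi_eu\|=\lambda_e$.

Set $\Theta_e(x)=\|\Pi_e(x-u)\|$ on the support of $\lambda$, and $\Theta_e=0$ elsewhere. The point $z=Ru/(R+\nu)$ has $\Theta_e(z)=\nu\lambda_e/(R+\nu)$, so these costs belong to $\mathcal F(R,\nu)$.

No function at an event $f\prec e$ involves the coordinates of $J_e$. Hence $h_e$ is independent of $\Pi_eu$. Lemma 1 with $B=1$ gives the first claim. With $B=\lceil n/\delta^2\rceil$, Lemma 1 and a union bound give the second.

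(c) Part (a) gives the upper bound. By (b), every algorithm has worst-case value at least $(1-\delta)\Phi(\sqrt{1-\delta}\,\lambda)+\delta\Phi(0)$ for each admissible $\lambda$. Let $\delta\to0$. □

Under Assumption 1 we have $\mu=1$. A single algorithm with no tuning is then optimal for all networks, all $R$ and all criteria $\Phi$ at once.

### 3.2 The network-wide problem

Small local losses do not imply agreement. The objective in [1] is that every estimate should minimize every agent's cost. For $0<\epsilon<R$, we say that iteration $i$ *fails* if $\Theta_j[i](h_k[i])>\epsilon$ for some agents $j$ and $k$. Put
$$L=\lceil R^2/\epsilon^2\rceil-1,\qquad L_M=\lfloor2.2\,M\ln(1+R/\epsilon)\rfloor.\tag{2}$$
Thus $L\ge1$ is the largest integer with $L\epsilon^2<R^2$.

For finite $M$ we also use a *centroid version* of Algorithm 1. Its state consists of a counter and a convex body $K$, initially the ball of radius $R+\epsilon$ about the origin. The estimate $h$ is the centroid of $K$. An update replaces $K$ by $K\cap\{x:\langle g,x-h\rangle\le0\}$. The body is transmitted as its list of cuts, and remaining ties are broken lexicographically on this list.

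THEOREM 2. *(Minimax number of failures) Fix any network and let Assumption 1 hold.*

*(a) (Guarantee): Run Algorithm 1 with tolerance $\epsilon$, $\mu=1$ and time stamps. Outside a union of $L$ flooding intervals, all agents hold the same estimate and no iteration fails. In particular, at most $U_T(L)$ of the first $T$ iterations fail. Without time stamps, $2L$ intervals suffice, and at most $2U_T(L)$ of these iterations fail.*

*(b) (Converse): For every $T$, every $\delta>0$ and all sufficiently large $M$, there is a random cost sequence satisfying Assumption 1 on which every unrestricted algorithm, with probability at least $1-\delta$, fails in at least $U_T(L)$ of the first $T$ iterations.*

*(c) (Finite dimension): The centroid version satisfies (a) with $L_M$ in place of $L$. If $R/\epsilon\ge16M$, the worst-case expected number of failures of every unrestricted algorithm in the first $T$ iterations is at least $U_T(L_M)/20$.*

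PROOF. (a) By (1), each update reduces $\|h-z\|^2$ by more than $\epsilon^2$. So no counter exceeds $L$.

For each counter value $n\ge1$ that occurs, let $f_n$ be an earliest event that produces it. Let $f_n'$ be an event that produces the highest-ranked state with counter $n$. This state exists because each agent produces the value $n$ at most once. The counter held at $f_n'$ before its update is $n-1$, so $f_n\not\prec f_n'$ by dominance. The iteration of $f_n'$ therefore lies in $I(f_n)$. With time stamps we may take $f_n=f_n'$.

Fix an iteration $i$, and let $n$ be the largest counter after the updates of that iteration. If $n=0$, all agents hold the initial state and none updates. Suppose that $n\ge1$ and $i\notin I(f_n)\cup I(f_n')$. Then $i$ comes after $I(f_n)$, hence after the iteration of $f_n'$, and so $f_n'\prec(k,i)$ for all $k$. By dominance, all agents hold the state produced at $f_n'$. None updates it, since no counter reaches $n+1$. In both cases every cost is at most $\epsilon$ at the common estimate.

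(b) Choose events $(j_n,t_n)$, $1\le n\le L$, whose flooding intervals attain $U_T(L)$. Take $L$ disjoint blocks of $B$ coordinates, with projections $\Pi_n$. Give $z$ independent entries $\pm R/\sqrt{LB}$ on these blocks, with uniform signs. Set
$$\Theta_j[i](x)=\max\{\|\Pi_n(x-z)\|:\ j_n=j,\ t_n\le i\},$$
where an empty maximum is zero. Assumption 1 holds.

If $i\in I(j_n,t_n)$, some agent $k$ has $(j_n,t_n)\not\prec(k,i)$. Its estimate $h_k[i]$ is independent of $\Pi_nz$. Since $\|\Pi_nz\|=R/\sqrt L>\epsilon$, Lemma 1 shows that $\Theta_{j_n}[i](h_k[i])>\epsilon$ with probability tending to one as $B\to\infty$. Take a union bound over $i<T$.

(c) Every cost is at most $\epsilon$ on the ball of radius $\epsilon$ about $z$. No cut removes a point of this ball, because cuts are made only where the cost exceeds $\epsilon$. Grünbaum's theorem [22] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. A state with counter $n$ therefore satisfies
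$$(1-1/\mathrm e)^n\ge\big(\epsilon/(R+\epsilon)\big)^M,$$
which gives $n\le L_M$. The rest of the proof of (a) is unchanged.

For the lower bound, assign to each coordinate the range $[-R/\sqrt M,R/\sqrt M]$. A *split* replaces a range by its left or right third, chosen uniformly at random. Let $p=\lfloor\frac12\log_3(R/\epsilon)\rfloor+1$. From $R/\epsilon\ge16M$ we obtain
$$3^p\le3\sqrt{R/\epsilon}<R/(\epsilon\sqrt M),\qquad L_M\le5Mp.$$
Hence each coordinate can be split $p$ times, with the two thirds always more than $2\epsilon$ apart.

Take $Mp$ flooding intervals, truncated at $T$, that cover $U_T(Mp)\ge U_T(L_M)/5$ iterations. A minimal subcover, ordered by starting points, divides into two families of disjoint intervals, namely its odd and its even members. Keep a family that covers at least half of these iterations.

Process the kept intervals in time order, using a new split for each. During $I(j,t)$, the cost of agent $j$ is the distance from the split coordinate to the chosen third. All other costs are zero. The ranges are nested, so Assumption 1 holds.

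In each iteration of $I(j,t)$, some agent's estimate does not depend on the current split. That estimate is more than $\epsilon$ from at least one of the two thirds. The iteration thus fails with probability at least $1/2$. Summing gives $U_T(L_M)/20$. □

### 3.3 Convergence without an interior point

Our second method needs no tolerance, and it makes the estimates converge. For $y\in\mathcal H$, let $H(y)=\{x:\langle y,x-y\rangle\ge0\}$. Then
$$x\in H(y)\quad\Longrightarrow\quad\|x-y\|^2\le\|x\|^2-\|y\|^2.\tag{3}$$
Moreover, if $y$ is the minimum-norm point of a closed convex set, that set lies in $H(y)$.

At *level* $l\ge0$, the *cell* of $y$ is $\lfloor4^l\|y\|^2/R^2\rfloor$. We rank vectors at this level by larger cell, then by *smaller* norm, then lexicographically.

ALGORITHM 2. *(Anchored broadcast subgradient method)* The parameters are $R$ and a nondecreasing integer function $q(i)\ge0$ of the iteration number. Each agent starts with $h=0$ and keeps at most one *anchor* per level. In iteration $i$, agent $k$ does the following.

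1. With $g\in\partial\Theta_k[i](h)$, it computes the minimum-norm point $h'$ of
$$H(h)\cap\{x:\Theta_k[i](h)+\langle g,x-h\rangle\le0\}.$$
2. At each level $l\le q(i)$, it makes $h'$ the anchor if there is none or if $h'$ outranks the present one. It broadcasts $h'$ and its anchors.
3. At each level it keeps the highest-ranked of its own and the received anchors. Its next estimate is the minimum-norm point of $\bigcap_yH(y)$, where $y$ ranges over its anchors, its own $h'$ and the received vectors $h'$.

A message contains at most $q(i)+2$ vectors.

THEOREM 3. *(Anchored broadcast subgradient method) Fix any network and any $M\le\infty$, and let Assumption 1 hold.*

*(a) (Local losses): Algorithm 2 satisfies $\|\ell\|_\prec\le R$.*

*(b) (All tolerances at once): If $q(i)=\lfloor\log_4(i+1)\rfloor$, then for every $\epsilon\in(0,R)$ and every $T$, at most $150\,U_T(L)$ of the first $T$ iterations fail, with $L$ as in (2).*

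*(c) (Strong convergence and consensus): Suppose that $q(i)\to\infty$, however slowly, and that every flooding interval is finite. Then all estimates converge in norm to one point $h^\star$, and $\Theta_j[i](h_k[i])\to0$ for all $j,k$. If each cost function occurs infinitely often, $h^\star$ is the common minimizer of least norm.*

*(d) (Necessity): If some flooding interval is infinite, no unrestricted algorithm guarantees $\Theta_j[i](h_k[i])\to0$ for all $j,k$.*

PROOF. By induction, every half-space used by the algorithm contains every common minimizer $z$. So all steps are well defined. By (3), all estimates and anchors, and all vectors $h'$, have norm at most $\|z\|$.

Along a causal path, each vector lies in the half-space $H(\cdot)$ of the previous one. Hence (3) gives
$$f\prec e\ \Longrightarrow\ \|h'_f\|\le\|h_e\|\le\|h'_e\|,\quad\text{with }\|h'_f\|=\|h'_e\|\text{ only if }h'_f=h'_e.\tag{4}$$
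Step 1 and (3) also give
$$\ell_e^2\le\|h'_e-h_e\|^2\le\|h'_e\|^2-\|h_e\|^2.\tag{5}$$
Summing (5) along a chain and using (4) proves (a).

For (b) and (c), fix a level $l$ and put $\delta=2^{-l}R$. Consider only iterations from $i_l$ on, where $i_l$ is the first iteration with $q(i)\ge l$. Let $n(i)$ be the largest cell among the vectors $h'_k[i]$. It is nondecreasing and takes at most $4^l+1$ values.

Fix one of these values $n$. Let $f$ be an earliest event with $h'_f$ in cell $n$. Let $y=h'_{f'}$ be the highest-ranked of all vectors $h'_e$ in that cell, and choose $f'=f$ if possible. This vector exists because, by (4), each agent's first vector in the cell is its best. If we had $f\prec f'$, then (4) and the ranking would force $y=h'_f$, contrary to the choice of $f'$. So the iteration of $f'$ lies in $I(f)$.

Suppose that $n(i)=n$ and $i\notin I(f)\cup I(f')$. Then $f'\prec(k,i)$ for every $k$, and no vector $h'$ has yet entered a higher cell. Every agent therefore has $y$ as its anchor of level $l$, so $h_k[i]\in H(y)$. By (3) and (5),
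$$\|h_k[i]-y\|^2+\ell_{(k,i)}^2\le\|h'_k[i]\|^2-\|y\|^2<\delta^2.\tag{6}$$
Consequently, for all $j,k$,
$$\Theta_j[i](h_k[i])\le\ell_{(j,i)}+\|h_j[i]-y\|+\|h_k[i]-y\|<(\sqrt2+1)\delta<\tfrac52\delta.\tag{7}$$

(b) Take the least $l$ with $\frac52\,2^{-l}R\le\epsilon$. Then $4^l<25R^2/\epsilon^2\le50L$, and $i_l=4^l-1$. The iterations before $i_l$ are covered by $50L$ flooding intervals. By (7), later failures are covered by $2(4^l+1)\le100L$ more. Subadditivity of $U_T$ gives the bound.

(c) At each level, $n(i)$ is eventually constant, and its two flooding intervals are finite. So (6) and (7) hold, with a single $y$, for all large $i$. Since $\delta$ can be arbitrarily small, the estimates form Cauchy sequences with a common limit $h^\star$, and the costs tend to zero. A function that occurs infinitely often must vanish at $h^\star$. Finally, $\|h^\star\|\le\|z\|$ for every common minimizer $z$.

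(d) If $I(j,t)$ is infinite, then some agent $k$ has no event after $(j,t)$ in the causal order. From iteration $t$ on, give agent $j$ the cost $|x_1-\sigma R|$, where $\sigma=\pm1$. Let all other costs be zero. The estimates of agent $k$ do not depend on $\sigma$, so they cannot succeed for both signs. □

**Remark 1.** *(Particular networks, under Assumption 1)*

1. On a fixed strongly connected digraph of diameter $D\ge1$, with every message delivered at once to all out-neighbors, $U_T(L)=\min(T,DL)$.
2. Suppose that $N\ge2$, there are no delays, and the links of every $B$ consecutive iterations form a strongly connected digraph. Then flooding intervals have length at most $(N-1)B$. By Theorem 2(a), fewer than $NBR^2/\epsilon^2$ iterations ever fail.
3. As in [1], suppose that one agent is active in each iteration and is heard by its neighbors in an undirected graph with independence number $\alpha$. Active events at equal or adjacent agents are comparable. By Dilworth's theorem [23], a finite order with no $\alpha+1$ pairwise incomparable elements is a union of $\alpha$ chains. Theorem 1(a) therefore gives $\sum_e\ell_e^2\le\alpha R^2$ for every order of activation, including that of Example 1.

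## 4. CONVEX FEASIBILITY AND ACOUSTIC SOURCE LOCALIZATION

### 4.1 Problem description and existing solutions

In acoustic localization, a sensor at position $r_k$ measures $y_k=A/\|r_k-r^\star\|^2+n_k$, where $r^\star$ is the source position, $A$ is its known power and $n_k$ is noise. Each reading is turned into a disk, and the agents look for a point in all the disks. The incremental method [24] passes one estimate around a precomputed cycle. The method of [1] avoids the cycle and enlarges the disks to absorb noise. It is argued there, heuristically, that the agents should then settle on a common point. We determine when this can be guaranteed.

ASSUMPTION 2. *Agent $k$ has a fixed closed convex set $C_k$. The intersection of these sets contains a closed ball of known radius $\epsilon\in(0,R)$, whose center $z$ satisfies $\|z\|\le R$.*

The network now also specifies which events are *active*. At an active event, agent $k$ may query one point $x$. Its *separation oracle* either confirms that $x\in C_k$ or, when $x\notin C_k$, returns a unit vector $g$ with $\langle g,x'-x\rangle\le0$ for all $x'\in C_k$.

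### 4.2 Ranked broadcast feasibility algorithm

ALGORITHM 3. Run Algorithm 1 without time stamps, and replace steps 1 and 2 by the following rule. An active agent queries its estimate $h$. If the oracle returns $g$, the agent replaces $(s,h)$ by $(s+1,h-\epsilon g)$.

We say that a sequence of agents $k_1,\dots,k_m$ *fits before* an event $e$ if there are active events
$$(k_1,t_1)\prec\dots\prec(k_m,t_m)\prec e.$$
This means that an incremental method could have followed that route and delivered its result to $e$.

THEOREM 4. *(Earliest possible solution) Fix any network and any event $e$. Let Assumption 2 hold, and let $L$ be as in (2).*

*(a) (Finite-time agreement): If every sequence of $L$ agents fits before $e$, then Algorithm 3 has $h_e\in\bigcap_kC_k$. All events with this property hold the same point, and so do all events after them in the causal order.*

*(b) (Converse): Suppose that some sequence of $L$ agents does not fit before $e$. For every $\delta>0$ and all sufficiently large $M$, there are random sets and oracles satisfying Assumption 2 for which $\mathcal P(h_e\in\bigcap_kC_k)\le\delta$. This holds for every randomized algorithm that accesses the sets only through the oracles, even if it knows the network and sends unlimited messages.*

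PROOF. (a) An update requires $\|h-z\|>\epsilon$, and its vector $g$ satisfies $\langle g,h-z\rangle\ge\epsilon$. So it reduces $\|h-z\|^2$ by at least $\epsilon^2$. Just before the $n$th update of a lineage we thus have $\epsilon^2<R^2-(n-1)\epsilon^2$. Hence $n\le L$.

We claim that each update in a lineage occurs at the first active event of its agent that causally follows the previous update. For the first update, the claim is that it occurs at the agent's first active event. To see this, suppose that $(k,i)$ updates a state $\pi$, and that an earlier active event $(k,t)$ also qualifies. By dominance, the state held at $(k,t)$ ranks at least as high as $\pi$. It ranks no higher, because agent $k$ holds $\pi$ later. So agent $k$ held $\pi$ at $(k,t)$ and updated it there. It could not then hold $\pi$ at $(k,i)$, which proves the claim.

By induction, a lineage is therefore the earliest chain of active events with its sequence of agents. That sequence has length at most $L$, so it fits before $e$. Thus every update in the entire run precedes $e$. It follows that $e$ holds the highest-ranked state of the run, which proves the claims about agreement.

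To prove feasibility, alter the network so that the message of $e$ reaches every agent at once and all agents are active in the next iteration. This changes neither the past of $e$ nor $h_e$. In the altered network, every update still precedes $e$. So all agents query $h_e$, and none updates it. Hence $h_e\in C_k$ for every $k$.

(b) Rescale so that $R=1$, and let $k_1,\dots,k_L$ be a sequence that does not fit before $e$. Take $L$ disjoint blocks of $B$ coordinates. Independently for each $j$, let $v_j$ be a uniformly random coordinate vector of block $j$, and write $x_j=\langle v_j,x\rangle$. For $0<\eta\le1/2$ and $\tau=\eta^L/6$, consider the constraints
$$x_1\ge\eta,\qquad x_j\ge\eta x_{j-1}-2\tau\quad(2\le j\le L).\tag{8}$$

Let $C_k$ be the ball of radius 2 about the origin, intersected with those constraints $j$ for which $k_j=k$. The oracle separates from the ball if the query lies outside it. Otherwise it uses the agent's first violated constraint.

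As $\eta\to0$, the constraints tend to $x_j\ge0$. Since $L^{-1/2}>\epsilon$, Assumption 2 holds for small $\eta$, with $z=L^{-1/2}\sum_jv_j$. Every feasible point satisfies $x_L\ge\eta^L-4\tau=2\tau$.

For an event $f$, let $p(f)$ be the length of the longest prefix of $k_1,\dots,k_L$ that fits before $f$. Then $p$ is nondecreasing along $\prec$, and $p(e)<L$. Consider an auxiliary run, with the same random bits, in which the oracle at $f$ ignores all constraints of index greater than $p(f)+1$.

Given the query, the answer at an active event $f$ involves only $v_1,\dots,v_{p(f)+1}$. It involves $v_{p(f)+1}$ only if the agent at $f$ is $k_{p(f)+1}$. In that case $p(f')\ge p(f)+1$ for every $f'\succ f$. By induction, the query and the estimate at any event $f$ of the auxiliary run are independent of $(v_j)_{j>p(f)}$.

A vector of norm at most 2 has at most $4/\tau^2$ coordinates exceeding $\tau$ in absolute value. Only finitely many events precede $e$. So for large $B$, with probability at least $1-\delta$, every query or estimate $x$ of norm at most 2 at an event $f\preceq e$ satisfies
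$$|x_j|\le\tau\quad\text{for all }j>p(f).$$
In that case all ignored constraints hold, so the true run agrees with the auxiliary run up to $e$. The estimate $h_e$ then lies outside the ball or has $|x_L|\le\tau$. In either case it is infeasible. □

Part (b) concerns exact membership with separation oracles. It does not exclude faster methods that use projections or accept approximate feasibility.

We return to localization. Suppose that $\|r^\star\|\le R$ and $|n_k|\le c$, with $R$ and $c$ known. Let $C_k$ be the disk of radius $\sqrt{A/(y_k-c)}+\epsilon$ about $r_k$, or the whole plane if $y_k\le c$. Then Assumption 2 holds with $z=r^\star$.

In the plane, it is better to use the centroid update of Sect. 3.2 in Algorithm 3. The volume argument of Theorem 2(c) bounds the counters by $L_2=\lfloor4.4\ln(1+R/\epsilon)\rfloor$. The proof of Theorem 4(a) then applies with $L_2$ in place of $L$.

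COROLLARY 1. *In this localization problem, let the sensors form a strongly connected digraph of diameter $D$. In each iteration, let one sensor, chosen independently and uniformly, be active and broadcast to its out-neighbors. With the centroid update, all sensors hold the same point of $\bigcap_kC_k$ permanently after an expected number of iterations at most*
$$2L_2N\big\lceil2D+8\ln(2N^2)\big\rceil.$$

PROOF. Let $m=\lceil2D+8\ln(2N^2)\rceil$, and divide time into windows of $Nm$ iterations. Information passes from one sensor to another if the at most $D$ senders on a shortest path are activated in order. By Chernoff's bound, this fails within a window with probability at most
$$\mathcal P\big(\mathrm{Bin}(Nm,1/N)<D\big)\le \mathrm e^{-m/8}\le\frac1{2N^2}.$$
So each window, independently, connects all pairs with probability at least $1/2$. After $L_2$ such windows, every sequence of $L_2$ sensors fits before every later event. The expected number of windows needed is at most $2L_2$. □

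## 5. CONCLUSIONS

For convex Lipschitz costs with known minimum values and a common minimizer, knowledge of the network has no worst-case value in high dimension, under the criteria studied here. A subgradient step, a counter and a comparison match algorithms that know all future links and send unlimited messages. The optimal values are simple functions of the causal order. With slowly growing messages, blind agents also obtain strong convergence on exactly those networks where the asymptotic problem can be solved at all.

Two questions remain open. We do not know whether the strong convergence in Theorem 3 is possible with a bounded number of stored vectors. We also do not know the exact constants in fixed dimension.
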